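# DETERMINISTIC TRUTHFUL APPROXIMATION SCHEMES FOR MULTI-BUDGETED MATCHING AND MATROID INTERSECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimization under a constant number $k$ of budget constraints when each element belongs to a different selfish agent. An agent privately knows her value and her use of every budget, and she cannot understate that use. For matching and matroid intersection, the known truthful approximation schemes rely on an algorithm for the exact version of the problem. In general graphs they are therefore truthful only with high probability, and for general matroids they do not apply.

We give a deterministic truthful PTAS, violating no budget, for maximum-value matching in arbitrary graphs and for the intersection of two arbitrary matroids, under any constant number of upper budgets. It follows from a monotone construction of approximate Pareto sets for these two problems. The construction solves polynomially many linear programs and discards every fractional optimum. We prove that, once constantly many vertices or elements may be fixed, the integral optima already approximate every solution.

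We also give a deterministic truthful $(k+1)$-approximation for maximization under $k$ upper budgets in every independence system whose unbudgeted problem can be solved exactly in polynomial time.

**Key words.** algorithmic mechanism design, monotone algorithms, multi-objective optimization, approximate Pareto sets, Lagrangian relaxation, matching, matroid intersection.

**AMS subject classifications.** 91B26, 68W25, 90C27, 90C29

## 1. Introduction.

Let $\mathcal U$ be a set of $m$ elements and $\mathcal S\subseteq 2^{\mathcal U}$ a family of solutions. Each element $e$ has a *cost* (or *value*) $\ell_0(e)$ and *lengths* $\ell_1(e),\dots,\ell_k(e)$, all positive rationals, where $k\ge1$ is a constant. We write $\ell_i(S)=\sum_{e\in S}\ell_i(e)$. Given budgets $B_i$, relations $\succeq_i\in\{\ge,\le\}$ and $best\in\{\max,\min\}$, we consider the problem

$$best\ \ \ell_0(S)\qquad s.t.\quad S\in\mathcal S,\qquad \ell_i(S)\succeq_i B_i\ \text{ for } i=1,\dots,k. \tag{$\mathcal P$}$$

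We let $\succeq_0$ be $\ge$ for $best=\max$ and $\le$ otherwise. Objective $i\in\{0,\dots,k\}$ is *maximized* if $\succeq_i$ is $\ge$, and *minimized* otherwise. In the *packing case*, $best=\max$ and all budgets are upper bounds.

We work in the model of Grandoni, Krysta, Leonardi, and Ventre [15]. Each element $f$ is owned by a separate agent, who alone knows $\ell_0(f),\dots,\ell_k(f)$. She may declare any cost. She may also declare lengths worse than her true ones, but she cannot deliver better ones. A mechanism chooses a solution and payments, and it is *truthful* if declaring the true data is a dominant strategy. For this it suffices that the algorithm be *monotone*: a selected agent stays selected when she improves any of her $k+1$ numbers.

The basic question is whether the approximation schemes of multi-objective optimization survive this requirement. The general positive answer in [15] needs a pseudo-polynomial-time algorithm that finds a solution of *exactly* a given weight. Without incentives, no such algorithm is needed for matching or matroid intersection. We show that truthfulness does not need one either.

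### 1.1. Related Work.

Monotone algorithms yield truthful mechanisms for single-minded and generalized single-minded agents [4, 20]. Taking the best of several monotone algorithms may destroy monotonicity. Stronger properties that behave well under composition are bitonicity [4, 22] and loser-independence [6].

The closest work is [15]. It makes the approximate Pareto sets of Papadimitriou and Yannakakis [24] monotone. Given an exact algorithm, this yields a truthful multi-criteria FPTAS, which may violate budgets slightly, and a truthful PTAS without violation for independence systems. For matchings and represented matroids the exact algorithms used there are Monte-Carlo [5, 23], so the mechanisms are truthful only with high probability. The same paper makes the Lagrangian PTAS of [25] monotone, for spanning trees with one budget.

To derandomize the first approach for matchings, one would have to solve Exact Matching deterministically. Recent preprints announce polynomial time for bipartite graphs [12] and time $2^{n^{o(1)}}$ for general graphs [14], but polynomial time for general graphs is open. For a matroid given by an independence oracle, no pseudo-polynomial-time exact algorithm exists [10].

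Without incentives, matching and matroid intersection with one budget admit a PTAS [3] and even an EPTAS [9]. For constant $k$ there is a deterministic PTAS for matching [7, 16] and a randomized one for matroid intersection [7]. For deterministic rounding in matroid intersection see [2] and the manuscripts discussed there. For $k\ge2$ there is no EPTAS unless $\mathrm{FPT}=\mathrm{W}[1]$, already for two-dimensional knapsack [18].

For an arbitrary independence system with a polynomial-time unbudgeted problem, Lagrangian relaxation gives a $(k+1+\varepsilon)$-approximation without incentives [19]. For $k=1$ the factor 2 is optimal under the Small Set Expansion Hypothesis [11].

### 1.2. Our contributions.

We call $\mathcal S$ a *matching system* if it consists of all matchings of a graph. We call it a *matroid intersection system* if it consists of all common independent sets of two matroids given by independence oracles. Monotonicity will hold for arbitrary positive rational data. To compute payments we assume, as usual, that costs have a publicly bounded bit length (see Section 2).

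**THEOREM 1.1.** *For every constant $k$, the packing case of $\mathcal P$ on matching systems and on matroid intersection systems has a deterministic truthful PTAS that violates no budget.*

To our knowledge, no deterministic truthful PTAS was known for matchings in general graphs, and no truthful PTAS of any kind for general matroid intersection, even for $k=1$. By [18], for $k\ge2$ the PTAS cannot be improved to an EPTAS unless $\mathrm{FPT}=\mathrm{W}[1]$.

*Persistent Approximate Pareto Sets.* Theorem 1.1 follows from a statement that involves no budgets. Consider an algorithm that outputs a list of solutions. We call it *persistent* if a listed solution stays on the list whenever its own elements improve and the other elements get worse.

**THEOREM 1.2.** *Let $\mathcal S$ be a matching system or a matroid intersection system, and fix $k$ and $\varepsilon\in(0,1)$. There is a deterministic persistent algorithm whose list contains, for every $S^*\in\mathcal S$, a solution $S\in\mathcal S$ with*

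$$\ell_i(S)\le\ell_i(S^*)\ \text{ for all minimized } i,\qquad \ell_i(S)\ge(1-\varepsilon)\,\ell_i(S^*)\ \text{ for all maximized } i.$$

*Its running time is $m^{O(k^5/\varepsilon^2)}$ times a polynomial in the input size.*

This covers every choice of $best$ and of the relations $\succeq_i$.

**COROLLARY 1.3.** *On the same systems, and for fixed $k$ and $\varepsilon$, every problem $\mathcal P$ has a deterministic truthful polynomial-time mechanism with the following guarantee on feasible instances. Upper budgets are respected, and lower budgets are met within a factor $1-\varepsilon$. The objective is at most the optimum for $best=\min$, and at least $1-\varepsilon$ times the optimum for $best=\max$.*

*Monotone Lagrangian Relaxation.* The usual Lagrangian method finds several optima of the relaxed problem and patches them together. Consider a long even cycle whose two perfect matchings draw on different budgets. A good solution follows one matching along an arc and the other along the rest of the cycle. When a selected edge improves, the multipliers, the two matchings and the arc may all change, and the edge may be dropped.

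Our algorithm does no patching. For many target vectors, it computes the lexicographically largest fractional solution that meets the targets, and keeps it only if it is integral. This is persistent for every set system and every number of objectives.

The difficulty is to show that enough solutions are kept. In the example, the patched matching is not a Lagrangian optimum. It becomes one if we delete the two vertices that it misses, and the algorithm can try all pairs of vertices without looking at the declarations. We show that a constant number of such modifications always suffices (Theorem 3.5).

In a non-bipartite graph, an arbitrary patch can violate complementary slackness on the odd sets of the dual solution. We therefore patch along the laminar family of these sets (Lemma 4.1). The same lemma handles matroid intersection.

*General Independence Systems.* Persistence also gives a result that needs no structure.

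**THEOREM 1.4.** *Let $\mathcal S$ be closed under taking subsets, and suppose that a maximum-weight member of $\mathcal S$ can be found in deterministic polynomial time for all rational weights. For every constant $k$, the packing case of $\mathcal P$ has a deterministic truthful polynomial-time mechanism that violates no budget and obtains at least a $1/(k+1)$ fraction of the optimum.*

This matches the ratio of [19].

Our results do not cover perfect matchings or common bases. For those, Corollary 1.3 with cardinality as an extra objective gives only a $1-\varepsilon$ fraction of the required size. We also leave open whether the EPTAS for $k=1$ can be made truthful.

## 2. Preliminaries and Notation.

Let $d=k+1$. We fix an order $e_1,\dots,e_m$ of $\mathcal U$, to which all lexicographic comparisons refer. We write $\chi_S$ for the incidence vector of $S$, and $\mathrm{conv}(\mathcal Q)$ for the convex hull of the incidence vectors of a family $\mathcal Q$. For a function $a$ on $\mathcal U$ and $y\in\mathbb R^{\mathcal U}$, let $a(y)=\sum_e a(e)y_e$. Vectors are compared coordinatewise.

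For $F\in\mathcal S$, let $\mathcal S/F=\{T\subseteq\mathcal U\setminus F: F\cup T\in\mathcal S\}$. If $\mathcal S$ is a matching system or a matroid intersection system, so is $\mathcal S/F$.

The family $\mathcal S$ and the budgets are public. An agent who is not selected has valuation 0. A selected agent $f$ has valuation $\ell_0(f)$ for $best=\max$ and $-\ell_0(f)$ for $best=\min$, except that it is $-\infty$ if she declared some length better than her true one. Her utility is her valuation plus the money she receives. From now on $\ell$ and $\bar\ell$ denote declarations.

**DEFINITION 2.1.** *An algorithm is* monotone *if the following holds whenever $\ell$ and $\bar\ell$ differ only on one element $f$, with $\bar\ell_i(f)\succeq_i\ell_i(f)$ for all $i\in\{0,\dots,k\}$. If $f$ is selected on input $\ell$, then $f$ is selected on input $\bar\ell$.*

**LEMMA 2.2** ([4, 20]). *A monotone algorithm, together with critical-value payments, is a truthful mechanism.*

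The critical value of a selected agent is the worst cost with which she would still be selected, all other declared numbers being fixed. For payments we take costs to be fixed-point numbers of a public bit length. Critical values are then finite, and binary search finds them in polynomial time.

The next notion is a set-valued condition in the style of Maskin monotonicity [21], and it is close to loser-independence [6]. It takes the place that bitonicity has in [4, 15, 22].

**DEFINITION 2.3.** *A change from $\ell$ to $\bar\ell$* favors *$S$ if, for all $i\in\{0,\dots,k\}$, we have $\bar\ell_i(e)\succeq_i\ell_i(e)$ for $e\in S$ and $\ell_i(e)\succeq_i\bar\ell_i(e)$ for $e\notin S$. A map $\ell\mapsto\mathcal C(\ell)\subseteq\mathcal S$ is* persistent *if $S\in\mathcal C(\ell)$ implies $S\in\mathcal C(\bar\ell)$ whenever the change favors $S$.*

**LEMMA 2.4** (SELECTION LEMMA). *Let $\mathcal C$ be persistent and let $B'_1,\dots,B'_k$ be public. Call $S\in\mathcal C(\ell)$* admissible *if $\ell_i(S)\succeq_i B'_i$ for $i=1,\dots,k$. Consider the algorithm that returns the admissible solution with the best $\ell_0(S)$, breaking ties lexicographically, and selects nobody if there is none. This algorithm is monotone.*

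*Proof.* Let $S\ni f$ be the output on $\ell$, and let $\bar\ell$ arise by improving $f$. This change favors $S$, so $S$ is admissible for $\bar\ell$. Let $\bar S$ be the output on $\bar\ell$, and suppose that $f\notin\bar S$.

The reverse change favors $\bar S$. Hence $\bar S$ is admissible for $\ell$, and $S$ was preferred to it there. In passing to $\bar\ell$, the cost of $\bar S$ stays the same and that of $S$ does not get worse. So $S$ is still preferred to $\bar S$, a contradiction. □

## 3. Lagrangian Relaxation and Persistent Pareto Sets.

In this section we prove Theorem 1.2, using a structural statement that is established in Section 4. For a family $\mathcal Q\subseteq2^{\mathcal U}$, a function $a:\mathcal U\to\mathbb Z^d$ and a target $z\in\mathbb Q^d$, let

$$\Pi(\mathcal Q,a,z)=\{y\in\mathrm{conv}(\mathcal Q):\ a(y)\ge z\}.$$

**DEFINITION 3.1.** *A set $T\in\mathcal Q$ is* certified *in $(\mathcal Q,a)$ if $\chi_T$ is the lexicographically largest point of $\Pi(\mathcal Q,a,a(T))$.*

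We apply this definition to the following subfamilies of $\mathcal S$, which we call *$c$-restrictions*.

- For the matchings of a graph $G$, choose a set $D$ of at most $c$ vertices. The restriction consists of the matchings of $G-D$.
- For matroids $\mathcal M_1,\mathcal M_2$, choose a set $D$ of at most $c$ elements and, for $j=1,2$, a set $D_j\subseteq D$ independent in $\mathcal M_j$. The restriction consists of the sets $Y\subseteq\mathcal U\setminus D$ such that $Y\cup D_j$ is independent in $\mathcal M_j$ for $j=1,2$.

Note that $D_1$ and $D_2$ may differ. A restriction is a system of the same kind as $\mathcal S$, and there are $m^{O(c)}$ restrictions.

### 3.1. Algorithm.

Set

$$\eta=\varepsilon/4,\qquad c=\lceil1000\,d^4/\eta\rceil,\qquad h=\lceil(2c+1)/\eta\rceil,\qquad N=\lceil2m/\eta\rceil.$$

A *scale* is a vector $u=(u_0,\dots,u_k)$ of powers of two with arbitrary integer exponents. It defines a *rounding* $a:\mathcal U\to\mathbb Z^d$ by

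$$\begin{aligned}
q_i(e)&=\min\{\lfloor\ell_i(e)/u_i\rfloor,\,2m\}, & a_i(e)&=q_i(e) &&\text{for maximized } i,\\
q_i(e)&=\min\{\lceil\ell_i(e)/u_i\rceil,\,N\}, & a_i(e)&=-q_i(e) &&\text{for minimized } i.
\end{aligned}$$

For a fixed scale, $a(e)$ depends only on the declaration of $e$, and it does not decrease when that declaration improves. Algorithm `pareto` is given in Figure 1.

> `pareto`$(\mathcal S,\ell,\varepsilon)$
>
> **P1:** List every $S\in\mathcal S$ with $|S|\le dh$.
>
> **P2:** For every distinct rounding $a$, every $F\in\mathcal S$ with $|F|\le dh$, and every $c$-restriction $\mathcal Q$ of $\mathcal S/F$: list $F\cup T$ for each $T$ returned by `certified`$(\mathcal Q,a)$.
>
> `certified`$(\mathcal Q,a)$
>
> **C1:** For every $z\in\{-mN,\dots,mN\}^d$ with $\Pi(\mathcal Q,a,z)\neq\emptyset$, compute the lexicographically largest point $y_z$ of $\Pi(\mathcal Q,a,z)$.
>
> **C2:** Return all sets $T$ such that $\chi_T=y_z$ for some $z$.

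FIG. 1. *Algorithm* `pareto`.

Procedure `certified` returns exactly the certified sets. A certified set $T$ is found for $z=a(T)$. Conversely, if $\chi_T=y_z$, then $T\in\mathcal Q$ and $\chi_T\in\Pi(\mathcal Q,a,a(T))\subseteq\Pi(\mathcal Q,a,z)$, so $T$ is certified.

### 3.2. Analysis.

**LEMMA 3.2.** *Algorithm* `pareto` *runs in time $m^{O(k^5/\varepsilon^2)}$ times a polynomial in the input size.*

*Proof.* As $u_i$ runs through the powers of two, each $q_i(e)$ changes $O(\log N)$ times, at places that can be read off from $\ell_i(e)$. So there are $O(m\log N)$ distinct functions $q_i$ for each $i$, and we can list them. There are $m^{O(dh+c)}$ pairs $(F,\mathcal Q)$, where $dh+c=O(k^5/\varepsilon^2)$, and there are $(2mN+1)^d$ targets.

Linear optimization over $\mathrm{conv}(\mathcal Q)$ is weighted matching or weighted matroid intersection. By the equivalence of optimization and separation [17], each $y_z$ can be computed in polynomial time. □

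The next lemma holds for an arbitrary family $\mathcal Q$.

**LEMMA 3.3.** *Let $T$ be certified in $(\mathcal Q,a)$. If $\bar a(e)\ge a(e)$ for $e\in T$ and $\bar a(e)\le a(e)$ for $e\notin T$, then $T$ is certified in $(\mathcal Q,\bar a)$.*

*Proof.* For every $y\in[0,1]^{\mathcal U}$,

$$\big(\bar a(y)-\bar a(T)\big)-\big(a(y)-a(T)\big)=\sum_e\big(\bar a(e)-a(e)\big)\big(y_e-\chi_T(e)\big)\le0 .$$

Hence $\Pi(\mathcal Q,\bar a,\bar a(T))\subseteq\Pi(\mathcal Q,a,a(T))$. The smaller polytope still contains $\chi_T$. □

**LEMMA 3.4.** *Algorithm* `pareto` *is persistent.*

*Proof.* Step P1 ignores the declarations. Suppose that $F\cup T$ is listed in Step P2 through a scale $u$ and a restriction $\mathcal Q$, and consider a change that favors $F\cup T$. Step P2 covers every scale and every pair $(F,\mathcal Q)$ on the new input as well. On $\mathcal U\setminus F$, the two roundings at scale $u$ satisfy the hypothesis of Lemma 3.3. So $F\cup T$ is listed again. □

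The approximation guarantee rests on the following theorem.

**THEOREM 3.5** (PATCHING THEOREM). *Let $\mathcal S$ be a matching system or a matroid intersection system, $\eta\in(0,1]$ and $c=\lceil1000\,d^4/\eta\rceil$. For $i=0,\dots,k$, let $q_i:\mathcal U\to\{0,\dots,\kappa_i\}$ and $a_i\in\{q_i,-q_i\}$. If $\Pi(\mathcal S,a,z)\ne\emptyset$, then there are a point $x\in\Pi(\mathcal S,a,z)$, a $c$-restriction $\mathcal Q$ of $\mathcal S$, and a set $T$ certified in $(\mathcal Q,a)$ such that*

$$(1-\eta)\,q_i(x)-c\,\kappa_i\ \le\ q_i(T)\ \le\ (1+\eta)\,q_i(x)\qquad\text{for all } i. \tag{3.1}$$

**LEMMA 3.6.** *For every $S^*\in\mathcal S$, algorithm* `pareto` *lists a solution with the guarantees of Theorem 1.2.*

*Proof.* By Step P1 we may assume $|S^*|>dh$. For each maximized $i$, take the $h$ elements of $S^*$ with the largest $\ell_i$, and let $\theta_i\le\ell_i(S^*)/h$ be the smallest of their $\ell_i$-values. Let $F$ be the union of these sets, and let $R=S^*\setminus F$, which is nonempty. Choose the scale with

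$$\frac{\theta_i}{2m}<u_i\le\frac{\theta_i}{m}\ \text{ for maximized } i,\qquad \frac{\eta\,\ell_i(R)}{2m}<u_i\le\frac{\eta\,\ell_i(R)}{m}\ \text{ for minimized } i.$$

Apply Theorem 3.5 to $\mathcal S/F$ with $z=(1-2\eta)\,a(R)$. The polytope is nonempty because it contains $(1-2\eta)\chi_R$. We obtain $x$ and $T$, and Step P2 lists $S=F\cup T$.

Let $i$ be minimized. Then $q_i(x)\le(1-2\eta)q_i(R)$ and $u_iq_i(R)\le\ell_i(R)+mu_i\le(1+\eta)\ell_i(R)$. By (3.1),

$$u_iq_i(T)\le(1+\eta)^2(1-2\eta)\,\ell_i(R)\le\ell_i(R).$$

In particular $q_i(T)<2m/\eta\le N$, so no element of $T$ was capped. Therefore $\ell_i(T)\le u_iq_i(T)\le\ell_i(R)$, and $\ell_i(S)\le\ell_i(S^*)$.

Let $i$ be maximized. Every $e\in R$ has $\ell_i(e)\le\theta_i<2mu_i$, so it is not capped. Hence $u_iq_i(R)\ge\ell_i(R)-mu_i\ge\ell_i(R)-\theta_i$. Moreover $\kappa_i=2m$, so $u_i\kappa_i\le2\theta_i$. By (3.1),

$$\ell_i(T)\ge u_iq_i(T)\ge(1-3\eta)\,u_iq_i(R)-2c\,\theta_i\ge(1-3\eta)\,\ell_i(R)-(2c+1)\theta_i .$$

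Since $(2c+1)\theta_i\le\eta\,\ell_i(S^*)$, we get $\ell_i(S)\ge(1-4\eta)\ell_i(S^*)=(1-\varepsilon)\ell_i(S^*)$. □

Lemmas 3.2, 3.4, and 3.6 prove Theorem 1.2. For Corollary 1.3, apply Lemmas 2.2 and 2.4 with $B'_i=B_i$ for upper budgets and $B'_i=(1-\varepsilon)B_i$ for lower budgets, and let $S^*$ be optimal. Theorem 1.1 is the packing case of the corollary.

## 4. Patching without Losing Optimality.

We now prove Theorem 3.5. The constructions in this section belong to the analysis only.

### 4.1. Mixing along a Laminar Family.

Let $H=(W,E)$ be a loopless multigraph, $W_0\subseteq W$, and $\mathcal L$ a laminar family on $W$ that contains all singletons. An edge *crosses* a set if exactly one of its ends lies in the set. We call $A\subseteq E$ *thin* if every member of $\mathcal L$ is crossed by at most one edge of $A$. Thin sets are matchings. Let $\mathrm{def}(A)$ be the number of vertices of $W_0$ that $A$ does not cover. Finally, fix $d$ functions $q_i:E\to[0,\kappa_i]$.

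**LEMMA 4.1.** *Let $A,A'$ be thin, $p\in(0,1)$, $y=(1-p)\chi_A+p\chi_{A'}$, $\delta\in(0,1]$ and $r=224\,d^2/\delta$. There is a thin set $T\subseteq A\cup A'$ with $\mathrm{def}(T)\le\mathrm{def}(A)+\mathrm{def}(A')+r$ and*

$$(1-\delta)\,q_i(y)-r\kappa_i\le q_i(T)\le(1+\delta)\,q_i(y)\qquad\text{for all } i.$$

*Proof.* By symmetry, assume $p\le1/2$. We cut $W$ into clusters with small boundary, and switch from $A$ to $A'$ on a few of them.

*Step 1: a binary family.* Let $L\in\mathcal L\cup\{W\}$ be a non-singleton, with children $L_1,\dots,L_t$. Each child is crossed by at most two edges of $A\cup A'$. So the edges of $A\cup A'$ between different children form paths and cycles on the children. Number the children one component after another, following each path or cycle. Then add all prefixes $L_1\cup\dots\cup L_j$ to the family.

At most two edges of $A\cup A'$ join a prefix to the remaining children, and at most two leave $L$. Doing this for every $L$ gives a laminar family $\mathcal L'\supseteq\mathcal L\cup\{W\}$. In it, every non-singleton has exactly two children, and every member is crossed by at most four edges of $A\cup A'$.

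*Step 2: clusters.* Assign each edge to one of its ends. For $Z\subseteq W$, let $\alpha_i(Z)$ and $\beta_i(Z)$ be the total $q_i$ of the edges of $A$ and of $A'$, respectively, that are assigned to vertices of $Z$. Put

$$\omega(Z)=\sum_i\frac{\alpha_i(Z)+\beta_i(Z)}{q_i(A)+q_i(A')},\qquad \tau=\frac{\delta p}{d+1},$$

omitting terms with denominator zero. Then $\omega$ is additive and $\omega(W)\le d$.

A *cluster* is a set $Z=Z^+\setminus Z^-$ with $Z^+\in\mathcal L'$, $Z^-\in\mathcal L'\cup\{\emptyset\}$ and $Z^-\subsetneq Z^+$. We claim that $W$ has a partition $\mathcal Z$ into at most $6d/\tau$ clusters, each of which is a singleton or has $\omega(Z)\le\tau$. This is a tree partition of a familiar kind (cf. [13]).

Call $L\in\mathcal L'$ *heavy* if $\omega(L)>\tau$, and *light* otherwise. If $W$ is light, take $\mathcal Z=\{W\}$. Otherwise, the minimal heavy sets are disjoint, so there are at most $d/\tau$ of them. Consequently at most $d/\tau$ sets have two heavy children. The remaining heavy sets have exactly one heavy child, and they form at most $2d/\tau$ maximal paths in the tree of $\mathcal L'$. Their light children, together with the minimal heavy sets, partition $W$.

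Each minimal heavy set is a singleton or has two light children. This gives at most $2d/\tau$ clusters. Along each path, greedily merge consecutive light children into groups of weight at most $\tau$. Each group is a cluster. Two consecutive groups together weigh more than $\tau$, so a path whose light children have total weight $\omega'$ yields at most $1+2\omega'/\tau$ groups. All paths together yield at most $4d/\tau$ groups, which proves the claim.

*Step 3: the switch.* Consider the vectors $t\in[0,1]^{\mathcal Z}$ with

$$\sum_Z t_Z=p\,|\mathcal Z|,\qquad \sum_Z\big[(1-t_Z)\alpha_i(Z)+t_Z\beta_i(Z)\big]=q_i(y)\ \text{ for all } i. \tag{4.1}$$

The constant vector $p$ is one of them. Let $t$ be a vertex of this polytope. It has at most $d+1$ fractional coordinates, so the number of clusters with $t_Z>0$ is at most

$$p\,|\mathcal Z|+d+1\le 6d(d+1)/\delta+d+1\le14\,d^2/\delta .$$

Let $X$ be the set of edges of $A\cup A'$ that cross $Z^+$ or $Z^-$ for some cluster with $t_Z>0$. Then $|X|\le112\,d^2/\delta=r/2$. Let $Y$ be the union of the clusters with $t_Z=1$. An edge of $(A\cup A')\setminus X$ either has no end in $Y$, or has both ends in one cluster contained in $Y$. Define

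$$T=\{e\in A\setminus X: e\text{ has no end in }Y\}\ \cup\ \{e\in A'\setminus X: e\text{ has both ends in }Y\}.$$

*Step 4: thinness and uncovered vertices.* Suppose that two edges of $T$ cross some $L\in\mathcal L$. Since $A$ and $A'$ are thin, one is an edge $e\in A\setminus X$ with no end in $Y$. The other is an edge $e'\in A'$ with both ends in a cluster $Z\subseteq Y$.

The set $L$ contains exactly one end of $e'$. By laminarity, $L\subsetneq Z^+$ and $L\not\subseteq Z^-$. The end of $e$ that lies in $L$ is in $Z^+$ but not in $Z$, so it is in $Z^-$. Thus $L$ meets $Z^-$, which forces $Z^-\subseteq L$. But $e\notin X$ does not cross $Z^-$, so both its ends lie in $L$. This is a contradiction, and $T$ is thin.

Now consider a vertex that is covered by both $A$ and $A'$ and is not an end of an edge of $X$. If it lies in $Y$, its edge of $A'$ is in $T$. Otherwise its edge of $A$ is in $T$. Hence $\mathrm{def}(T)\le\mathrm{def}(A)+\mathrm{def}(A')+2|X|$.

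*Step 5: the values $q_i(T)$.* Define $\tilde\alpha_i,\tilde\beta_i$ like $\alpha_i,\beta_i$, but ignoring the edges of $X$. Let

$$\sigma_i=\sum_Z\big[(1-t_Z)\tilde\alpha_i(Z)+t_Z\tilde\beta_i(Z)\big].$$

Each edge has coefficient at most one in (4.1), so $q_i(y)-|X|\kappa_i\le\sigma_i\le q_i(y)$. Moreover,

$$q_i(T)-\sigma_i=\sum_{Z:\,0<t_Z<1}t_Z\big(\tilde\alpha_i(Z)-\tilde\beta_i(Z)\big).$$

A singleton contributes zero to this sum, because all edges of $A\cup A'$ at it belong to $X$. Any other cluster contributes at most $\tau\,(q_i(A)+q_i(A'))\le\tau q_i(y)/p$ in absolute value, where we used $p\le1-p$. There are at most $d+1$ terms, so $|q_i(T)-\sigma_i|\le\delta\,q_i(y)$. Both bounds follow. □

As in [7, 16], we handle a longer convex combination by merging its terms one at a time.

**COROLLARY 4.2.** *Let $A_0,\dots,A_s$ be thin, with $s\le d$, and let $x$ be a convex combination of their incidence vectors with positive coefficients. Let $\eta\in(0,1]$ and $\rho=448\,d^4/\eta$. There is a thin set $T$ with $\mathrm{def}(T)\le\rho+\sum_t\mathrm{def}(A_t)$ and*

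$$(1-\eta)\,q_i(x)-\rho\kappa_i\le q_i(T)\le(1+\eta)\,q_i(x)\qquad\text{for all } i.$$

*Proof.* Write $x=\sum_tp_t\chi_{A_t}$, and let $x^t$ be the combination of $A_0,\dots,A_t$ with coefficients rescaled to sum to one. Set $\delta=\eta/(2d)$ and $T_0=A_0$. Obtain $T_t$ by applying Lemma 4.1 to $T_{t-1}$ and $A_t$ with $p=p_t/(p_0+\dots+p_t)$. By induction, $\mathrm{def}(T_t)\le tr+\sum_{t'\le t}\mathrm{def}(A_{t'})$ and

$$(1-\delta)^tq_i(x^t)-tr\kappa_i\le q_i(T_t)\le(1+\delta)^tq_i(x^t).$$

Take $T=T_s$, and note that $dr=\rho$, $(1-\delta)^d\ge1-\eta$ and $(1+\delta)^d\le e^{\eta/2}\le1+\eta$. □

### 4.2. The Fractional Solution.

Fix the data of Theorem 3.5. There are finitely many polytopes $\Pi(\mathcal Q,a,a(T))$ with $\mathcal Q$ a $c$-restriction and $T\in\mathcal Q$. Let $g(e_j)=M^{-j}$, where the integer $M$ is so large that, on each of these polytopes, the lexicographically largest point is the unique maximizer of $g$. To show that $T\in\mathcal Q$ is certified, it then suffices to prove

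$$y\in\mathrm{conv}(\mathcal Q),\quad a(y)\ge a(T)\quad\Longrightarrow\quad g(y)\le g(T). \tag{4.2}$$

Let $x$ be a vertex of $\Pi(\mathcal S,a,z)$ that maximizes $g$. The minimal face of $\mathrm{conv}(\mathcal S)$ containing $x$ has dimension at most $d$. Otherwise it would have a direction $\Delta\neq0$ with $a(\Delta)=0$, and $x$ would not be a vertex. By Carathéodory's theorem, $x$ is a convex combination, with positive coefficients, of solutions $A_0,\dots,A_s\in\mathcal S$, where $s\le d$.

It remains to find $\mathcal Q$ and $T$ that satisfy (3.1) and (4.2).

### 4.3. Matchings.

Let $\mathcal S$ be the matchings of $G=(V,\mathcal U)$. By LP duality there are multipliers $\lambda\in\mathbb Q^d_{\ge0}$ such that $x$ maximizes the Lagrangian weight $w=g+\sum_i\lambda_ia_i$ over $\mathrm{conv}(\mathcal S)$. Thus every $A_t$ is a maximum $w$-weight matching.

We use Edmonds' matching theorem in its laminar form [8], [26, Ch. 25]. It provides numbers $\pi_v\ge0$ for $v\in V$, a laminar family $\mathcal O$ of odd vertex sets of size at least three, and numbers $\zeta_O>0$ for $O\in\mathcal O$, such that

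$$w(uv)\le\pi_u+\pi_v+\sum_{O\in\mathcal O:\,u,v\in O}\zeta_O\qquad\text{for every edge } uv, \tag{4.3}$$

and the maximum weight equals $\sum_v\pi_v+\sum_O\zeta_O\lfloor|O|/2\rfloor$. Call an edge *tight* if (4.3) is an equality. By complementary slackness, each $A_t$ uses only tight edges, covers every $v$ with $\pi_v>0$, and has $\lfloor|O|/2\rfloor$ edges inside each $O\in\mathcal O$.

Let $H$ consist of $V$ and the tight edges, together with a new vertex $v'$ and a pendant edge $vv'$ for each $v$ with $\pi_v=0$. Put $q_i=0$ on the pendant edges. Let $W_0=V$, and let $\mathcal L$ consist of $\mathcal O$ and all singletons.

Extend each $A_t$ by the pendant edges at its uncovered vertices. The extended matching covers $V$. It is thin, because exactly one vertex of each $O\in\mathcal O$ is not matched inside $O$. Corollary 4.2 gives a thin set $T^+$ that leaves a set $D\subseteq V$ of at most $\rho\le c$ vertices uncovered. Let $T$ be $T^+$ without its pendant edges, and let $\mathcal Q$ be the matchings of $G-D$. Then $T\in\mathcal Q$, and (3.1) holds.

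By (4.3), every matching $Y$ of $G-D$ satisfies

$$w(Y)\le\sum_{v\in V\setminus D}\pi_v+\sum_{O\in\mathcal O}\zeta_O\big\lfloor|O\setminus D|/2\big\rfloor .$$

Equality holds for $Y=T$, for the following three reasons.

- All edges of $T$ are tight.
- A vertex of $V\setminus D$ that $T$ misses is covered by a pendant edge, so it has $\pi_v=0$.
- The set $T^+$ covers all of $O\setminus D$ and crosses $O$ at most once. So $T$ has $\lfloor|O\setminus D|/2\rfloor$ edges inside $O$.

Hence $T$ maximizes $w$ over $\mathcal Q$. If $y\in\mathrm{conv}(\mathcal Q)$ and $a(y)\ge a(T)$, then

$$g(y)=w(y)-\lambda\cdot a(y)\le w(T)-\lambda\cdot a(T)=g(T).$$

This is (4.2), and Theorem 3.5 holds for matching systems.

### 4.4. Matroid Intersection.

For $j=1,2$, let $\mathrm{rk}_j$ be the rank function of $\mathcal M_j$, and let

$$P_j=\{y\ge0:\ y(C)\le\mathrm{rk}_j(C)\text{ for all }C\subseteq\mathcal U\}.$$

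By Edmonds' matroid intersection theorem, $\mathrm{conv}(\mathcal S)=P_1\cap P_2$ [26, Ch. 41]. We first show that, apart from $O(d)$ elements, the fractional part of $x$ is a fractional bipartite matching. Counting tight sets in this way is standard in iterative rounding (see [16]). A reduction to bipartite graphs of maximum degree two also appears in [2].

*Blocks.* Let $U_1=\{e:x_e=1\}$, $U_{\rm fr}=\{e:0<x_e<1\}$ and $U_x=U_1\cup U_{\rm fr}$. Fix $j$, and call $C\subseteq U_x$ *tight* if $x(C)=\mathrm{rk}_j(C)$. By submodularity, tight sets are closed under union and intersection. Take a maximal chain $\emptyset=C_0\subsetneq\dots\subsetneq C_n$ of tight sets. The differences $C_t\setminus C_{t-1}$ are the *blocks* of $\mathcal M_j$.

Every tight set $C$ is a union of blocks, since otherwise $C\cup C_n$ or some $(C\cap C_t)\cup C_{t-1}$ would extend the chain. If $x(C)=\mathrm{rk}_j(C)$ for an arbitrary $C\subseteq\mathcal U$, then $C\cap U_x$ is tight. Consequently:

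$(\ast)$ *If $y$ is supported on $U_x$ and $y(K)=x(K)$ for all blocks $K$ of $\mathcal M_j$, then every inequality of $P_j$ that is an equality at $x$ is an equality at $y$.*

Each element of $U_1$ is a tight set, and hence a block by itself. Every other block $K$ lies in $U_{\rm fr}$. It has at least two elements, because $x(K)$ is a positive integer. A block of size two is called a *pair*, and it has $x(K)=1$. An element of $U_{\rm fr}$ is *regular* if it lies in a pair of $\mathcal M_1$ and in a pair of $\mathcal M_2$, and *irregular* otherwise.

**LEMMA 4.3.** *At most $6d$ elements are irregular.*

*Proof.* Let $b_j$ be the number of blocks of $\mathcal M_j$ inside $U_{\rm fr}$. Suppose that $\Delta$ is supported on $U_{\rm fr}$, sums to zero on each of these $b_1+b_2$ blocks, and has $a(\Delta)=0$. By $(\ast)$, both points $x\pm\gamma\Delta$ lie in $\Pi(\mathcal S,a,z)$ for small $\gamma>0$. Since $x$ is a vertex, $\Delta=0$. Hence $|U_{\rm fr}|\le b_1+b_2+d$, that is,

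$$\sum_{j=1,2}\big(|U_{\rm fr}|-2b_j\big)\le2d .$$

The $j$-th term equals the number of elements of $U_{\rm fr}$ in no block of $\mathcal M_j$, plus the sum of $|K|-2$ over its blocks with $|K|\ge3$. The claim follows because $|K|\le3(|K|-2)$ for such blocks. □

*The solution.* Let $H$ be the bipartite multigraph with the pairs of $\mathcal M_1$ on one side and the pairs of $\mathcal M_2$ on the other. Each regular element is an edge joining its two pairs. Let $W_0$ be the set of all vertices, and let $\mathcal L$ consist of the singletons.

Every inequality of $P_1$ or $P_2$ that is an equality at $x$ is an equality at each $\chi_{A_t}$. So $U_1\subseteq A_t\subseteq U_x$, and $A_t$ contains exactly one element of every pair. The regular elements of $A_t$ therefore form a matching of $H$, which misses only pairs that contain an irregular element. An irregular element lies in at most one pair, so at most $6d$ pairs are missed.

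Apply Corollary 4.2 to these matchings. We get a matching $T_0$ of $H$ that misses at most $\rho+6d(d+1)$ pairs. Let $T=U_1\cup T_0$. The irregular elements contribute at most $6d\kappa_i$ to $q_i(x)$, and $\rho+6d\le c$. Hence (3.1) holds.

*The restriction.* Let $D$ consist of the irregular elements and the elements of the pairs missed by $T_0$. Then $T\cap D=\emptyset$, and

$$|D|\le6d+2\rho+12d(d+1)\le c .$$

For $j=1,2$, obtain $I_j$ from $A_0$ as follows. In every pair of $\mathcal M_j$ that $T_0$ covers, replace the element of $A_0$ by the element of $T_0$. Every other element of $I_j$ lies in $U_1$, lies in a missed pair, or is irregular. Thus $I_j\setminus D=T$.

We claim that $I_j$ is independent in $\mathcal M_j$. Recall that a set $I\subseteq U_x$ is independent and satisfies $|I\cap C_t|=\mathrm{rk}_j(C_t)$ for all $t$ if and only if both of the following hold:

- for every $t$, its part in the block $C_t\setminus C_{t-1}$ is a basis of the minor $(\mathcal M_j|C_t)/C_{t-1}$;
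- $I\setminus C_n$ is independent in $\mathcal M_j/C_n$.

All of $A_0,\dots,A_s$ have these properties. Each element of a pair belongs to one of them, so it is a basis of the minor of that pair. The replacements therefore preserve both properties, which proves the claim.

Let $\mathcal Q$ be the $c$-restriction given by $D$ and $D_j=I_j\cap D$. Since $T\cup D_j=I_j$, we have $T\in\mathcal Q$.

*Optimality.* Let $y\in\mathrm{conv}(\mathcal Q)$ with $a(y)\ge a(T)$, and put $\Delta=y-\chi_T$. For $j=1,2$,

$$\chi_{I_j}+\Delta=y+\chi_{D_j}\in P_j .$$

By $(\ast)$, an inequality of $P_j$ that is an equality at $x$ is also an equality at $\chi_{I_j}$. So moving in direction $\Delta$ does not violate it. It follows that $x+\gamma\Delta\in P_1\cap P_2$ for small $\gamma>0$. Since $a(\Delta)\ge0$, this point lies in $\Pi(\mathcal S,a,z)$. The optimality of $x$ gives $g(\Delta)\le0$, which is (4.2).

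This completes the proof of Theorem 3.5. □

## 5. General Independence Systems.

In this section $\mathcal S$ is as in Theorem 1.4, and we consider the packing case. We combine persistence with density thresholds, a device also used for knapsack constraints in submodular maximization [1]. Algorithm `dense` is given in Figure 2.

> `dense`$(\mathcal S,\ell)$
>
> **D1:** List every $S\in\mathcal S$ with $|S|\le4$.
>
> **D2:** For every $F\in\mathcal S$ with $|F|=4$, every power of two $\theta$, every $\mu\in\mathbb R_{>0}^k$, and every $s\in\{0,\dots,m\}$:
> - Let $v(e)=\min\{\ell_0(e),\theta\}$, and let $E_s$ be the set of $e\in\{e_1,\dots,e_s\}\setminus F$ with $v(e)\ge\mu_i\ell_i(e)$ for $i=1,\dots,k$.
> - List $F\cup T_s$, where $T_s$ maximizes $v(T)$ over all $T\subseteq E_s$ with $F\cup T\in\mathcal S$. Break ties lexicographically.

FIG. 2. *Algorithm* `dense`.

**LEMMA 5.1.** *The list of* `dense` *is persistent and can be computed in polynomial time.*

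*Proof.* For fixed $F$, $\theta$ and $s$, each coordinate of $\mu$ selects one of at most $m+1$ nested sets. So $E_s$ takes at most $(m+1)^k$ values. All $\theta\ge\max_e\ell_0(e)$ give the same solutions. So do all $\theta\le\min_e\ell_0(e)$, after rescaling $\mu$. Hence polynomially many choices suffice.

Each $T_s$ is found by one maximum-weight computation. We give large weights to $F$ and negative weights to the elements outside $F\cup E_s$, and we break ties by a small perturbation. Membership in $\mathcal S$ is tested in the same way.

For persistence, fix the parameters and consider a change that favors $F\cup T_s$. The set $E_s$ can only shrink, and it still contains $T_s$. For every $T\subseteq E_s$, the difference $v(T_s)-v(T)$ does not decrease. So $T_s$ is chosen again. □

**LEMMA 5.2.** *Algorithm* `dense` *lists a solution that satisfies all budgets and has at least a $1/(k+1)$ fraction of the optimal value.*

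*Proof.* Let $S^*$ be optimal. By Step D1 we may assume $|S^*|>4$. Let $F$ consist of its four most valuable elements, and let $R=S^*\setminus F$. Let $\theta$ be the smallest power of two that is at least $\min_{e\in F}\ell_0(e)$. Then $v=\ell_0$ on $R$, and $\theta\le\ell_0(F)/2$.

Put $\Lambda=\ell_0(R)/(k+1)$ and $\mu_i=\Lambda/\ell_i(R)$. The elements of $R$ that fail the $i$-th density test have total value at most $\mu_i\ell_i(R)=\Lambda$. Hence $v(T_m)\ge\ell_0(R)-k\Lambda=\Lambda$.

We have $v(T_0)=0$. Since $\mathcal S$ is closed under subsets, we also have $v(T_{s+1})\le v(T_s)+\theta$. So the largest $s$ with $v(T_s)\le\Lambda$ satisfies $v(T_s)\ge\Lambda-\theta$. For this $s$ and every $i\geq1$,

$$\ell_i(T_s)\le v(T_s)/\mu_i\le\ell_i(R),$$

so $F\cup T_s$ satisfies all budgets. Its value is at least

$$\ell_0(F)+\Lambda-\theta\ \ge\ \frac{\ell_0(F)}2+\frac{\ell_0(R)}{k+1}\ \ge\ \frac{\ell_0(S^*)}{k+1}. \qquad\square$$

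Together, Lemmas 2.2, 2.4, 5.1, and 5.2 prove Theorem 1.4.
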